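# Spatial Weights Matrix Selection and Model Averaging with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Yu proved that a Mallows type criterion selects a spatial weights matrix with asymptotically minimal squared loss, provided that the number $p$ of regressors is negligible relative to the smallest candidate risk. This paper determines when that condition can be removed. We assume independent sub-Gaussian errors and bounded row and column sums for the spatial matrices, and define an index $\kappa\le 2p$ of the regressor matrix by a convex program. Suppose that the regressors include an intercept, $p\to\infty$, and there are $e^{o(p)}$ candidates. Then a selection rule that is asymptotically optimal for all true and candidate weights matrices exists if and only if $\kappa/p\to0$. A new criterion attains this. With two candidates and $p/n$ bounded away from one, its relative excess loss has the minimax order $(\kappa+\sqrt p)/p$. The same condition governs averaging over a bounded number of candidates when $p/\log n\to\infty$ and squared biases are $O(n)$. In an example with $\kappa/p\to0$, the original criterion selects the worse of two candidates with probability tending to one.

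JEL classification: C13; C21; C52

Keywords: Many Regressors, Minimax Rate, Model Averaging, Model Selection, Spatial Autoregressive

## 1 Introduction

The spatial autoregressive (SAR) model describes cross sectional dependence through a weights matrix. The standard estimators take this matrix as known (Kelejian and Prucha, 1998; Lee, 2004), although several choices are usually plausible. This paper studies how to choose among them when the model has many regressors.

The closest work is Zhang and Yu (2014), published as Zhang and Yu (2018); we follow the numbering of the 2014 version. They construct a criterion of the type of Mallows (1973). Their Theorems 1 and 2 show that the resulting selection and averaging estimators are asymptotically optimal in the sense of Li (1987) and Hansen (2007). The published version also proves selection consistency. Yang et al. (2022) extend the approach to matrix exponential models, and Miao et al. (2025) extend it to multivariate SAR models with a fixed number of regressors.

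Assumption 5 of Zhang and Yu requires $p/\xi_n\to0$, where $\xi_n$ is the smallest candidate risk. Their trace penalty is of order $p$, so the assumption confines the theory to cases in which the penalty is negligible. It fails whenever some candidate is correct or has a squared bias comparable to its variance. In those cases the penalty matters, and it depends on a covariance matrix that no candidate need describe.

We show that the regressor matrix alone determines whether this difficulty can be overcome. We define an index $\kappa=\kappa(X)\le2p$ and obtain three results, for sub-Gaussian errors and spatial matrices with bounded row and column sums.

1. A new criterion for choosing among $S$ candidates is asymptotically optimal whenever $(\kappa+\log eS)/p\to0$. No condition is placed on the risks, the mean, or the convergence of the estimated spatial coefficients.
2. For every regressor matrix with an intercept, large $p$, and $p/n$ bounded away from one, there are two candidates for which every rule has worst-case relative excess loss at least of order $(\kappa+\sqrt p)/p$. The new criterion attains this order.
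3. The condition $\kappa/p\to0$ is also necessary and sufficient for averaging, when there is an intercept, $S$ is bounded, $p/\log n\to\infty$ and squared biases are $O(n)$.

Group fixed effects count toward $\kappa$, while a large number of Gaussian regressors contribute little. Section 5 makes this precise.

Our problem differs from those in the literature on oracle inequalities. Bellec (2018) and Peng (2026) obtain optimal aggregation rates for affine estimators under independent errors. Barnhard (2026) averages nonlinear spatial estimators when the error covariance is known. Andrews (1991) and Anatolyev (2021) allow unknown heteroskedasticity, and Hansen (2025) allows dependence within known clusters. Here the pattern of dependence is itself unknown.

We use three earlier ideas. One convex program can yield both an estimator of a linear functional and its least favorable pair (Donoho, 1994). Correlated errors can be confounded with the mean (Opsomer et al., 2001). Matrices that are both sparse and of low rank obstruct identification (Chandrasekaran et al., 2011).

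Section 2 describes the model. Sections 3 and 4 treat selection and averaging, Section 5 gives examples, and Section 6 concludes. The Appendices contain the proofs.

## 2 Model and Estimation

We observe
$$y=\rho Wy+X\beta+\epsilon, \tag{1}$$
where $X$ is a nonstochastic $n\times p$ matrix of rank $p$, $1\le p<n$, and $W$ is nonstochastic and unknown. Write $y=\mu+u$, with $\mu=(I-\rho W)^{-1}X\beta$ and $u=(I-\rho W)^{-1}\epsilon$, and let $\Omega=\operatorname{var}(u)$. Put
$$P=X(X^TX)^{-1}X^T,\qquad A=I-P,\qquad P_0=P-(p/n)I .$$

For the candidates $W_1,\dots,W_S$, define
$$B_s(r)=I-rW_s,\qquad H_s(r)=B_s(r)^{-1}PB_s(r).$$
The maximum likelihood estimator (MLE) $\hat\rho_s$ maximizes
$$\log|\det B_s(r)|-\tfrac n2\log\|AB_s(r)y\|^2 \tag{2}$$
over an interval $\mathcal I_s$; we take the smallest maximizer in case of a tie. Our upper bounds hold for any estimator with values in $\mathcal I_s$. The fitted mean, its loss, and the oracle loss are
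$$\hat\mu_s=H_s(\hat\rho_s)y,\qquad L_s=\|\hat\mu_s-\mu\|^2,\qquad L^*=\min_sL_s .$$

The spectral, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. Let $\|M\|_{rc}$ be the largest absolute row or column sum of $M$, with dual norm
$$\|M\|_\circ=\max\{\operatorname{tr}(MD):\|D\|_{rc}\le1\}.$$
The norm $\|\cdot\|_{rc}$ is submultiplicative and dominates $\|\cdot\|$. Also, $\|M\|_\circ\le\min\{\|M\|_*,\,n\max_{i,j}|M_{ij}|\}$. We write $\mathbf 1$ for the vector of ones and $[M,N]=MN-NM$. Limits are taken as $n\to\infty$.

## 3 Spatial Weights Matrix Selection and Its Asymptotic Optimality

The Mallows penalty for candidate $s$ is twice $\operatorname{tr}\{H_s(\hat\rho_s)\Omega\}=(p/n)\operatorname{tr}\Omega+\pi_s$, where
$$\pi_s=\operatorname{tr}\{B_s(\hat\rho_s)^{-1}P_0B_s(\hat\rho_s)\Omega\}.$$
Only $\pi_s$ varies with $s$. Replacing $\Omega$ by the outer product of residuals can cause an error of order $p$. We therefore first replace $P_0$ by a smaller matrix that has nearly the same trace against every matrix with bounded row and column sums. For $m\ge1$, define
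$$\kappa_m=\min_Q\big\{\|P_0-Q\|_\circ+p\|Q\|+\sqrt m\,\|Q\|_F\big\},\qquad \kappa=\kappa_1 . \tag{3}$$
Appendix A.1 shows that
$$\kappa_m=\max_{D\in\mathcal K_m}\operatorname{tr}(P_0D),\quad \mathcal K_m=\{D=D'+D'':\|D\|_{rc}\le1,\ \|D'\|_*\le p,\ \|D''\|_F\le\sqrt m\}, \tag{4}$$
and
$$0<\kappa\le\kappa_m\le\min\big\{2p(1-p/n),\ \sqrt m\,\kappa,\ 4\sqrt{\kappa(p+m)}\big\}. \tag{5}$$

From now on, $m=\log(eS)$ and $Q$ is a minimizer in (3). Let $\tilde s$ minimize $\|y-\hat\mu_s\|^2$, and put $\hat u=y-\hat\mu_{\tilde s}$. Define
$$T_s(r)=B_s(r)^{-1}QB_s(r),\qquad \hat\pi_s=\big[\hat u^TT_s(\hat\rho_s)\hat u\big]_\lambda,\qquad \lambda=\frac{p^2\|y\|^2}{n\kappa_m}, \tag{6}$$
where $[x]_\lambda$ truncates $x$ to $[-\lambda,\lambda]$. We select
$$\hat s=\arg\min_s\big\{\|y-\hat\mu_s\|^2+2\hat\pi_s\big\}. \tag{7}$$
This rule involves no unknown constants.

In the following assumptions, $K\ge2$ is fixed and $\sigma>0$ is a scale parameter.

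**Assumption 1** *The $\epsilon_i$ are independent, with $E\epsilon_i=0$, $E\epsilon_i^2\ge\sigma^2$ and $E\exp\{\epsilon_i^2/(K\sigma)^2\}\le2$.*

**Assumption 2** *$\|I-\rho W\|_{rc}\le K$ and $\|(I-\rho W)^{-1}\|_{rc}\le K$.*

**Assumption 3** *For each $s$, $\mathcal I_s\subset[-K,K]$ is a nonrandom closed interval, $\|W_s\|_{rc}\le K$, and $\|B_s(r)^{-1}\|_{rc}\le K$ for all $r\in\mathcal I_s$.*

Assumption 1 covers normal errors and bounded heteroskedasticity. Assumptions 2 and 3 are row and column sum conditions of the kind used by Kelejian and Prucha (1998) and Lee (2004). They are stronger than the spectral bounds of Zhang and Yu, and the Remark below shows that spectral bounds would not suffice. We need no limit for $\hat\rho_s$, no condition on its derivative, and no estimator of $\Omega$.

Let $\nu^2=\sigma^2+\|\mu\|^2/n$.

**Theorem 1** *Under Assumptions 1–3, for each $\delta\in(0,1)$ there is a constant $C=C(K,\delta)$ such that, with probability at least $1-\delta$,*
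$$L_{\hat s}-L^*\le C\Big[\min\Big\{\frac{\kappa_m}{p}L^*,\ \frac{\nu^2p^2}{\kappa_m}\Big\}+\sigma\sqrt{mL^*}+\sigma^2m\Big] \tag{8}$$
*and $\sigma^2p\le C(L^*+\sigma^2m)$.*

**Corollary 1** *Under Assumptions 1–3, $L_{\hat s}/L^*\to1$ in probability in each of the following cases:*

*(i) $(\kappa+m)/p\to0$, in which case $L_{\hat s}/L^*-1=O_p(\kappa_m/p+\sqrt{m/p})$;*

*(ii) $\|\mu\|^2=O(\sigma^2n)$ and $\sigma^2(\kappa+m)/L^*\to0$ in probability.*

Case (ii) covers any $p$ and replaces $p$ by $\kappa$ in the condition of Zhang and Yu. Case (i) has no condition on the losses. It holds whether the true matrix is a candidate, is close to one, or is far from all of them.

We next give the converse. A *cycle matrix* is the permutation matrix of a cycle through all $n$ units. It and its transpose are the left-neighbor and right-neighbor matrices of a circular ordering.

**Theorem 2** *For each $\alpha\in(0,1)$ there are $c>0$ and $p_0$ with the following property. Let $X$ contain an intercept and satisfy $p_0\le p\le\alpha n$. Then there is a cycle matrix $\Pi$ such that, for $W_1=\Pi$, $W_2=\Pi^T$ and the MLEs on $[-1/2,1/2]$, every selection rule $\check s$, possibly randomized, satisfies*
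$$\Pr\big\{L_{\check s}-L^*\ge c(\kappa+\sqrt p)\ \text{ and }\ \max(L_1,L_2)\le p/c\big\}\ge c \tag{9}$$
*under some model (1). In this model $\epsilon\sim N(0,I)$, $W$ has zero diagonal, $\|\rho W\|_{rc}\le1/2$, and $\mu$ is within distance $\sqrt n$ of a constant vector.*

These models satisfy Assumptions 1–3 with $K=2$. Together with (5) and Corollary 1(i), the theorem shows that $(\kappa+\sqrt p)/p$ is the minimax order in probability of $L_{\check s}/L^*-1$ for two candidates. This holds for each sequence of designs with an intercept, $p\to\infty$ and $p\le\alpha n$; the upper bound follows directly from Theorem 1 when $\kappa/p\not\to0$.

Call a rule *uniformly asymptotically optimal* if its loss ratio tends to one in probability along every sequence of true models and candidate sets that satisfies Assumptions 1–3 for some fixed $K$ and has $\log S=o(p)$.

**Corollary 2** *Let $X$ contain an intercept and let $p\to\infty$. A uniformly asymptotically optimal selection rule exists if and only if $\kappa/p\to0$. In that case (7) is such a rule.*

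Sufficiency is Corollary 1(i). For necessity, suppose that $\kappa/p\ge\varepsilon>0$ along a subsequence. Then (5) gives $p/n\le1-\varepsilon/2$, so Theorem 2 applies.

**Remark.** The proofs of Theorems 1 and 2 remain valid if $\|\cdot\|_{rc}$ is replaced everywhere by the spectral norm. Then $D=P$ is feasible in (4), so $\kappa\ge p(1-p/n)$ for every $X$. Thus, under spectral bounds alone, uniform optimality is impossible for every sequence of designs with an intercept, $p\to\infty$ and $p\le\alpha n$.

## 4 Model Averaging and Its Asymptotic Optimality

For $w$ in the unit simplex of $\mathbb R^S$, let $\hat\mu(w)=\sum_sw_s\hat\mu_s$, $L(w)=\|\hat\mu(w)-\mu\|^2$ and $\tilde L=\min_wL(w)$. Let $\tilde w$ minimize $\|y-\hat\mu(w)\|^2$, and compute $\hat\pi_s$ from (6) with $\hat u=y-\hat\mu(\tilde w)$. We choose the weights by the quadratic program
$$\hat w=\arg\min_w\Big\{\|y-\hat\mu(w)\|^2+2\sum_sw_s\hat\pi_s\Big\}. \tag{10}$$

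**Assumption 4** *$\|A\mu\|\le K\sigma\sqrt n$ and $\max_s\|AW_s\mu\|\le K\sigma\sqrt n$.*

This bounds the squared biases by a multiple of $\sigma^2n$. Under Assumption 3, it follows from $\|\mu\|^2=O(\sigma^2n)$ after enlarging $K$. Put
$$\gamma=m+\min\{S\log n,\sqrt{nm}\},\qquad \Lambda=\tilde L+\sigma^2p .$$

**Theorem 3** *Under Assumptions 1–4, for each $\delta\in(0,1)$ there is $C=C(K,\delta)$ such that, with probability at least $1-\delta$,*
$$L(\hat w)-\tilde L\le C\Big[\min\Big\{\frac{\kappa_m}{p}\Lambda,\ \frac{\nu^2p^2}{\kappa_m}\Big\}+\sigma\sqrt{\gamma\Lambda}+\sigma^2\gamma\Big]. \tag{11}$$
*Moreover, $L(\hat w)/\tilde L\to1$ in probability in each of the following cases:*

*(i) $S$ is bounded and $(\kappa+\log n)/p\to0$;*

*(ii) $\|\mu\|^2=O(\sigma^2n)$, $\sigma^2p/\tilde L=O_p(1)$ and $\sigma^2(\kappa+\gamma)/\tilde L\to0$ in probability.*

*Conversely, suppose that $X$ contains an intercept, $p\to\infty$ and $\kappa/p\not\to0$. Then no weight choice is asymptotically optimal along all sequences with $S=2$ that satisfy Assumptions 1–4.*

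Case (i) needs no lower bound on the oracle loss. Case (ii) lets $S$ grow and allows the oracle loss to be of the same order as $p$.

## 5 Examples

Random regressors below are independent of $\epsilon$, and the theorems are applied conditionally on $X$.

**Proposition 1** *(a) If $X$ contains the dummies of $g$ disjoint groups, then $\kappa\ge g(1-p/n)$.*

*(b) Let $X$ have full rank and consist of $g$ arbitrary columns and $p-g$ independent $N(0,\Sigma_j)$ columns, with $\operatorname{tr}\Sigma_j=n$ and $\|\Sigma_j\|\le K$. Then*
$$\kappa=O_p\big(g+\sqrt{p\log n}+\log n+p\sqrt{p/n}\big).$$
*The last term can be omitted if every $\Sigma_j=I$.*

Suppose that $\log n\ll p\ll n$ and that $X$ consists of $g$ group dummies and spatially correlated Gaussian regressors as in (b). Then $\kappa/p\to0$ in probability exactly when $g/p\to0$. If the Gaussian entries are independent with $\Sigma_j=I$, and $g=o(p)$, then any $p$ with $\log n\ll p<n$ is allowed.

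The next example shows why the criterion has to change. Zhang and Yu minimize
$$\widehat C_s=\|y-\hat\mu_s\|^2+2\operatorname{tr}\{H_s(\hat\rho_s)\widehat\Omega\}+2\frac{\partial\hat\rho_s}{\partial y^T}\widehat\Omega H_s'(\hat\rho_s)y ,$$
where $\widehat\Omega$ is the covariance matrix fitted under one of the candidates. Consider the following setting.

- The sample size $n$ is even, and $\log n\ll p\ll n$.
- The odd rows of $X$ are zero, and its other entries are independent $N(0,2)$.
- The true $W$ is the permutation matrix that pairs units $2k-1$ and $2k$. Also $\rho=1/2$, $\beta=0$, and the errors are i.i.d. normal.
- The candidates are $(W_1y)_i=y_{i-1}$ and $(W_2y)_i=y_{i+1}$, with indices modulo $n$ and MLEs on $[-1/2,1/2]$.

**Proposition 2** *In this setting $L_2/L_1\to29/13$ in probability. With probability tending to one, $\widehat C_s$ selects $W_2$, whichever candidate supplies $\widehat\Omega$, and rule (7) selects $W_1$.*

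The risks here are of order $p$, so the example does not contradict the theorem of Zhang and Yu.

## 6 Conclusion

Under Assumptions 1–3, with an intercept and $p\to\infty$, uniformly optimal selection among $e^{o(p)}$ weights matrices is possible exactly when $\kappa/p\to0$. The condition can be checked from the regressors before the outcomes are seen.

The least favorable true matrices in Theorem 2 may have negative entries, and we have not proved necessity for the smaller class of nonnegative row-normalized matrices. We also do not claim that the dependence on $S$, or the rate in (11), is sharp.

## Appendices

### A.1 Derivation of (4) and (5)

The function $p\|Q\|+\sqrt m\|Q\|_F$ is the support function of the sum of a nuclear ball and a Frobenius ball. The infimal convolution of two support functions of compact convex neighborhoods of zero is the support function of their intersection. This gives (4). By averaging with transposes, we may take the maximizer $D$ and its parts $D',D''$ symmetric.

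Two consequences will be used later. First, submultiplicativity gives
$$|\operatorname{tr}(P_0MDN)|\le\kappa\|M\|_{rc}\|N\|_{rc}\quad\text{for }D\in\mathcal K_1. \tag{A.1}$$
Second, every $D\in\mathcal K_m$ satisfies $\|D\|_F^2\le p+\sqrt m\|D\|_F$, so $\|D\|_F\le\sqrt p+\sqrt m$.

In (5), positivity holds because $P_0\ne0$. Taking $Q=0$ gives $\kappa_m\le\|P_0\|_*=2p(1-p/n)$. The inequalities $\kappa\le\kappa_m\le\sqrt m\kappa$ are immediate from (3).

For the last bound, rescale the symmetric maximizer to $F=D\sqrt p/(\sqrt p+\sqrt m)$ and write $\operatorname{tr}(P_0F)=tp$. Since $\|F\|_F^2\le p$, both $\sqrt{p/n}\,F$ and $F^2$ belong to $\mathcal K_1$. If $p/n\ge t^2/8$, the first matrix gives $\kappa\ge t^2p/8$. Otherwise $\operatorname{tr}(PF)\ge tp-p\sqrt{p/n}\ge tp/2$, and the Cauchy–Schwarz inequality gives
$$\kappa\ge\operatorname{tr}(P_0F^2)\ge\{\operatorname{tr}(PF)\}^2/p-p^2/n\ge t^2p/8 .$$
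In both cases, $\kappa_m^2=t^2p(\sqrt p+\sqrt m)^2\le16\kappa(p+m)$. ∎

### A.2 A Maximal Inequality

In Appendices A.2, A.3 and A.6 we rescale so that $\sigma=1$. The positive constants $C,c$ depend only on $K$ and $\delta$.

**Lemma 1** *Let Assumptions 1 and 2 hold. Let $M_j(r,r')$, $j\le S^2$, be nonrandom smooth matrix functions on rectangles in $[-K,K]^2$. Suppose that $M_j$, $\partial_rM_j$, $\partial_{r'}M_j$ and $\partial_r\partial_{r'}M_j$ have spectral norm at most $a$ and Frobenius norm at most $f$. With probability at least $1-\delta$, for all $j,r,r'$,*
$$\|M_ju\|\le C(f+a\sqrt m),\qquad |u^TM_ju-\operatorname{tr}(M_j\Omega)|\le C(f\sqrt m+am).$$

*Proof.* For fixed $M$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\Pr\{|u^TMu-\operatorname{tr}(M\Omega)|>x\}\le2\exp\{-c\min(x^2/\|M\|_F^2,\ x/\|M\|)\}.$$
So the centered form has $L^k$ norm at most $C(\sqrt k\|M\|_F+k\|M\|)$. Applying this to $M^TM$ bounds the $L^k$ norm of $\|Mu\|$ by $C(\|M\|_F+\sqrt k\|M\|)$.

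A smooth function on a rectangle equals its value at a corner, plus two integrals of first derivatives along edges, plus an integral of the mixed derivative. By Minkowski's inequality, the same moment bounds hold for the suprema over $(r,r')$. Take $k=2m$. Maximizing over $j$ costs a factor $S^{2/k}\le e$, and Markov's inequality completes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

By Assumption 3, $B_s(r)^{\pm1}$ and their first derivatives are bounded. We apply Lemma 1 a bounded number of times, dividing $\delta$ among the applications. Its bounds are uniform in $r$, so we may evaluate $B_s,H_s,T_s$ at $\hat\rho_s$.

*Step 1: the losses.* Put $b_s=(H_s-I)\mu$ and $d_s=\hat\mu_s-\mu=b_s+H_su$. Let $F_s$ be the orthogonal projection onto the nonrandom space $V_s=\operatorname{span}(A\mu,AW_s\mu)$. Then
$$B_sd_s=PB_su+B_sb_s,\qquad B_sb_s=-AB_s\mu\in V_s, \tag{A.2}$$
and the two summands are orthogonal. Hence $\|PB_su\|^2+\|B_sb_s\|^2\le CL_s$.

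Since $\Omega\succeq cI$, Lemma 1 gives $\|PB_su\|^2\ge cp-C(\sqrt{pm}+m)$. Therefore
$$p\le C(L^*+m). \tag{A.3}$$
Because $F_s$ has rank at most two, Lemma 1 also gives
$$|u^Tb_s|\le\|F_sB_s^{-T}u\|\,\|B_sb_s\|\le C\sqrt{mL_s}.$$
Likewise, $|u^TH_su-\operatorname{tr}(H_s\Omega)|\le C(\sqrt{pm}+m)$. Expanding $\|u-d_s\|^2$ and using (A.3), we obtain
$$\|y-\hat\mu_s\|^2+2\pi_s=Z+L_s+\zeta_s,\qquad|\zeta_s|\le C(\sqrt{mL_s}+m), \tag{A.4}$$
where $Z=\|u\|^2-2(p/n)\operatorname{tr}\Omega$ does not depend on $s$. Since $|\pi_s|\le C\|P_0\|_*\le Cp$, the definition of $\tilde s$ and (A.3)–(A.4) imply
$$L_{\tilde s}\le C(L^*+m). \tag{A.5}$$

*Step 2: the penalty.* Since $\|B_s\Omega B_s^{-1}\|_{rc}\le C$, we have
$$|\operatorname{tr}(T_s\Omega)-\pi_s|\le C\|P_0-Q\|_\circ .$$
By Lemma 1,
$$|u^TT_su-\operatorname{tr}(T_s\Omega)|\le C(\sqrt m\|Q\|_F+m\|Q\|).$$
By (A.2), $B_td_t$ lies in the range of the projection $P+F_t$, whose rank is at most $p+2$. So, for all $s$ and $t$,
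$$|d_t^T(T_s+T_s^T)u|\le\|B_td_t\|\,\|(P+F_t)B_t^{-T}(T_s+T_s^T)u\|\le C\|Q\|\sqrt{L_t(p+m)} .$$
Finally, $|d_t^TT_sd_t|\le C\|Q\|L_t$.

Now use $\hat u=u-d_{\tilde s}$, $\|Q\|\le\kappa_m/p\le2$, (A.3) and (A.5). The four bounds above give
$$|\hat u^TT_s\hat u-\pi_s|\le C\{\kappa_m+\|Q\|(L^*+m)\}\le C(\kappa_mL^*/p+m). \tag{A.6}$$

*Step 3: truncation.* The variable $\|y\|^2$ has mean $\|\mu\|^2+\operatorname{tr}\Omega$ and variance $O(\|\mu\|^2+n)$. We may therefore assume that $\|y\|^2\le Cn\nu^2$ and, for $n\ge n_0(K,\delta)$, that $\|y\|^2\ge cn$.

Truncation adds at most $(|\pi_s|-\lambda)_+$ to the error in (A.6). For $n\ge n_0$ this is at most $\pi_s^2/\lambda\le C\kappa_m$, and for $n<n_0$ it is at most $Cp\le Cm$. So the bound (A.6) also holds for $|\hat\pi_s-\pi_s|$. In addition,
$$|\hat\pi_s-\pi_s|\le\lambda+Cp\le C\nu^2p^2/\kappa_m .$$
Thus $\max_s|\hat\pi_s-\pi_s|\le C(\eta+m)$, where $\eta$ is the minimum in (8).

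*Step 4: conclusion.* By (7) and (A.4),
$$L_{\hat s}-L^*\le C(\eta+\sqrt{mL_{\hat s}}+m).$$
As $\eta\le2L^*$, this gives $L_{\hat s}\le C(L^*+m)$. Substituting back proves (8), and the second assertion is (A.3).

In case (i) of Corollary 1, (A.3) gives $p/L^*=O_p(1)$ and (5) gives $\kappa_m/p\to0$. The claim follows from (8).

In case (ii), the inequality $\min(a,b)\le a^{2/3}b^{1/3}$ gives $\eta/L^*\le C(\kappa_m/L^*)^{1/3}$. By (5) and (A.3), $\kappa_m\le C\sqrt{\kappa(L^*+m)}$, so $\eta/L^*\to0$ in probability. ∎

### A.4 Two Lemmas on Cycle Matrices

**Lemma 2** *Let $W_s$ be a cycle matrix and $\mathcal I_s=[-1/2,1/2]$. Put $q_0=\|Ay\|^2$, $q_{1s}=y^TAW_sy$ and $q_{2s}=\|AW_sy\|^2$. If $q_{2s}>0$ and $|q_{1s}/q_{2s}|\le1/2$, the MLE satisfies*
$$|\hat\rho_s-q_{1s}/q_{2s}|^2\le C2^{-n}q_0/q_{2s}.$$

*Proof.* Write $q(r)=\|AB_s(r)y\|^2$ and $r_0=q_{1s}/q_{2s}$. Then $q(r)=q(r_0)+q_{2s}(r-r_0)^2$ and $q(r_0)\le q_0$. Since $\det B_s(r)=1-r^n$, maximality in (2) gives $q(\hat\rho_s)\le(1+C2^{-n})q(r_0)$. ∎

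**Lemma 3** *Let $\Pi$ be a uniformly random cycle matrix, $n\ge5$, and let $R=\Pi-\Pi^T$.*

*(i) Let $F$ be fixed, and let each $M_j$ be $\Pi$, $\Pi^T$, or a fixed matrix with $\|M_j\|\le1$. Then $\operatorname{var}\operatorname{tr}(FM_1\cdots M_k)\le18k^2\|F\|_F^2$.*

*(ii) For fixed symmetric $D$, $E\operatorname{tr}([R,P_0][R,D])=4\operatorname{tr}(P_0D)+O(\|D\|_F)$.*

*Proof.* (i) Generate $\Pi$ by relabeling a fixed cycle with a uniform permutation. Let $f$ be the trace, and let $f^{ab}$ be its value after labels $a$ and $b$ are exchanged. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives
$$\operatorname{var}f\le\frac1{2n}\sum_{a<b}E(f^{ab}-f)^2 .$$
Let $N_{ab}$ consist of $a$, $b$ and their neighbors on the cycle. The exchange alters only the rows of $\Pi$ and $\Pi^T$ indexed by $N_{ab}$, each by a vector of length at most $\sqrt2$. Telescoping gives
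$$|f^{ab}-f|\le\sqrt2\sum_{j=1}^k\sum_{i\in N_{ab}}\|FM_1\cdots M_{j-1}e_i\|,$$
where the $e_i$ are the coordinate vectors. Each $N_{ab}$ has at most six elements, and each $i$ belongs to at most $3n$ of these sets. By the Cauchy–Schwarz inequality, $\sum_{a<b}(f^{ab}-f)^2\le36nk^2\|F\|_F^2$.

(ii) The trace equals $2\operatorname{tr}(RP_0RD)-2\operatorname{tr}(P_0R^2D)$, and $R^2=\Pi^2+\Pi^{-2}-2I$. The matrix $E\Pi^{\pm2}=(\mathbf 1\mathbf 1^T-I)/(n-1)$ has nuclear norm 2. So the second term has expectation $4\operatorname{tr}(P_0D)+O(\|D\|)$.

Since $\sum_{i,j}|D_{ij}|\le n\|D\|_F$, it remains to show that the entries of $E(RP_0R)$ are $O(1/n)$. Entry $(i,j)$ of $RP_0R$ is a signed sum of four terms $(P_0)_{kl}$, where $k$ is the successor or predecessor of $i$, and $l$ is the successor or predecessor of $j$.

Let $J$ be the complement of $\{i,j\}$. With probability $1-O(1/n)$, both $k$ and $l$ lie in $J$. By symmetry, their conditional law is then a mixture of the uniform laws on the diagonal and on the off-diagonal part of $J\times J$. The average of $(P_0)_{kl}$ is $O(1/n)$ under both laws. Indeed, $\operatorname{tr}P_0=0$ and $\|P_0\|\le1$ give $|\sum_{k\in J}(P_0)_{kk}|\le2$ and $|\sum_{k,l\in J}(P_0)_{kl}|\le n$. ∎

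### A.5 Proof of Theorem 2

We first work in a Gaussian experiment with a random mean and a random cycle, and then embed that experiment in model (1).

Let $\theta>0$ be a small absolute constant and put $\tau=\theta^2$. After $\theta$ is fixed, we choose a large $C_1=C_1(\alpha)$ and then a large $p_0$. The constants in the expansions in $\theta$ are absolute. The $O_p$ bounds are uniform over designs and depend only on $\theta$ and $\alpha$.

*Step 1: construction.* We distinguish Case A, where $\kappa\ge C_1\sqrt p$, from Case B, where $\kappa<C_1\sqrt p$.

In Case A, take a symmetric maximizer in (4) with $m=1$. Multiply it and its two parts on both sides by $(I-\mathbf 1\mathbf 1^T/n)/2$. Since $P\mathbf 1=\mathbf 1$, the resulting matrices satisfy
$$D=D'+D''\in\mathcal K_1,\qquad D\mathbf 1=0,\qquad\|D'\|\le1,\qquad\operatorname{tr}(P_0D)\ge(\kappa-1)/4 .$$
In Case B, put $D=D'=D''=0$.

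With $\Pi$ and $R$ as in Lemma 3, let $U=(\Pi+\Pi^T)/2$, $B_0=I-\theta U$ and $|D'|=(D'^2)^{1/2}$. Define
$$\Omega_\pm=(B_0\mp\tau[R,D'])^{-2},\qquad \Gamma=P+\sum_{M\in\{I,R,B_0,B_0R\}}M|D'|M^T,\qquad\Sigma=(B_0^2-\tau\Gamma)^{-1}.$$
The matrix $[R,D']=RD'+D'R^T$ is symmetric. For small $\theta$, the eigenvalues of $\Omega_\pm$ and $\Sigma$ lie in $[1/2,2]$.

Apply the inequality $\pm(MD'N^T+ND'M^T)\preceq M|D'|M^T+N|D'|N^T$ to $(M,N)=(B_0R,I)$ and $(B_0,R)$. It gives $\Sigma^{-1}\preceq\Omega_\pm^{-1}$. Using also $\Sigma-\Omega_\pm=\Sigma(\Omega_\pm^{-1}-\Sigma^{-1})\Omega_\pm$, we obtain
$$0\preceq\Sigma-\Omega_\pm\preceq C\tau I,\qquad\operatorname{tr}(\Sigma-\Omega_\pm)\le Cp. \tag{A.7}$$

Draw $\Pi$ and an independent fair sign. Given these, draw $v\sim N(0,\Sigma-\Omega_\pm)$ and $u\sim N(0,\Omega_\pm)$ independently. The rule observes $\Pi$ and $y=v+u$, and the losses are $L_s=\|\hat\mu_s-v\|^2$. The experiment has three properties.

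(a) Given $\Pi$, $y\sim N(0,\Sigma)$ under either sign. So the sign is independent of the observations.

(b) Replacing $\Pi$ by $\Pi^T$ preserves the law of $\Pi$, fixes $\Sigma$, exchanges $\Omega_+$ and $\Omega_-$, and exchanges the candidates.

(c) The matrices $\Omega_\pm$, $\Sigma$ and $B_s(r)^{-1}$, for nonrandom $|r|\le2\theta$, have Neumann expansions in products of $\Pi,\Pi^T,P,D',|D'|$. The absolute coefficients, weighted by the lengths of the products, have a bounded sum. Hence Lemma 3(i) and Minkowski's inequality apply to traces formed from these matrices.

*Step 2: the MLEs.* By the Gaussian variance formula and (c), $q_{1s}$ and $q_{2s}$ have variance $O(n)$. By (b), their means do not depend on $s$.

In spectral norm, $\Sigma=I+\theta(\Pi+\Pi^T)+O(\theta^2)$. Also $E\Pi=E\Pi^2=(\mathbf 1\mathbf 1^T-I)/(n-1)$ and $A\mathbf 1=0$. Therefore
$$Eq_{1s}=(n-p)\{\theta+O(\theta^2+1/n)\},\qquad Eq_{2s}=(n-p)\{1+O(\theta)\}.$$
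So the nonrandom number $r=Eq_{1s}/Eq_{2s}$ lies in $[\theta/2,2\theta]$. Lemma 2 and $n-p\ge(1-\alpha)n$ give $\hat\rho_s-r=O_p(n^{-1/2})$.

In the rest of this proof, $H_s=H_s(r)$. We have
$$\|\hat\mu_s-H_sy\|\le C|\hat\rho_s-r|\,\|y\|=O_p(1),$$
and (A.7) gives $E\|H_sy-v\|^2\le Cp$. Hence
$$L_s=\|H_sy-v\|^2+O_p(\sqrt p)=O_p(p). \tag{A.8}$$

*Step 3: the loss difference.* Let $N=(I-H_1)^T(I-H_1)-(I-H_2)^T(I-H_2)$. Then
$$\|H_1y-v\|^2-\|H_2y-v\|^2=y^TNy+2u^T(H_1-H_2)y .$$
Given $\Pi$ and the sign, this is a Gaussian quadratic form of rank $O(p)$ and bounded norm. Its conditional variance is $O(p)$, and its conditional mean is
$$\Phi_\pm(\Pi)=\operatorname{tr}(N\Sigma)+2\operatorname{tr}\{(H_1-H_2)\Omega_\pm\}.$$
Every product in the expansion of $\Phi_\pm$ contains $P$. So (c), with $F=P$, gives $\operatorname{var}\Phi_\pm=O(p)$. By (b), $\Phi_+(\Pi^T)=-\Phi_-(\Pi)$, and thus $E\Phi_+=-E\Phi_-$. It follows that
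$$L_1-L_2=\pm h+O_p(\sqrt p),\qquad h=E\operatorname{tr}\{(H_1-H_2)(\Omega_+-\Omega_-)\}. \tag{A.9}$$

*Step 4: Case A.* Put $\Delta=[R,D]$. Replacing $D'$ by $D$ changes $\Omega_\pm$ by $O(\tau)$ in Frobenius norm, so it changes $h$ by $O(\sqrt p)$. In $H_1-H_2$ we may replace $P$ by $P_0$, because multiples of $I$ cancel. The Neumann expansions give
$$H_1-H_2=r[R,P_0]+\sum_jM_jP_0M_j',$$
$$(B_0-\tau\Delta)^{-2}-(B_0+\tau\Delta)^{-2}=4\tau\Delta+\sum_jN_jDN_j',$$
where $\sum_j\|M_j\|_{rc}\|M_j'\|_{rc}\le Cr^2$ and $\sum_j\|N_j\|_{rc}\|N_j'\|_{rc}\le C\tau\theta$.

Apply Lemma 3(ii), with $\|D\|_F\le\sqrt p+1$, to the product of the leading terms. Apply (A.1) to all other products. For small $\theta$,
$$h\ge4r\tau\kappa-Cr\tau\theta\kappa-C\sqrt p\ge r\tau\kappa-C\sqrt p .$$
If $C_1$ is large, (A.8) and (A.9) now show that, with probability at least $0.9$, both $\pm(L_1-L_2)\ge r\tau\kappa/2$ and $\max_sL_s\le Cp$. On this event the sign identifies the worse candidate. By (a), every rule picks the candidate indicated by the sign with probability $1/2$. So, for small $c$, the event in (9) has probability at least $0.4$.

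*Step 5: Case B.* Now $\Omega_\pm=\Omega=B_0^{-2}$, $\Sigma^{-1}=\Omega^{-1}-\tau P$ and $h=0$. Given $(\Pi,y)$, the vector $u$ is normal with covariance $\Omega-\Omega\Sigma^{-1}\Omega=\tau\Omega P\Omega$. The difference $L_1-L_2$ is an observed quantity plus $2u^T(\hat\mu_1-\hat\mu_2)$. It is therefore conditionally normal, with variance
$$4\tau\|P\Omega(\hat\mu_1-\hat\mu_2)\|^2. \tag{A.10}$$
Its conditional mean is $O_p(\sqrt p)$ by (A.9), since a normal variable exceeds its mean in absolute value with probability at least $1/2$.

We next bound (A.10) from below. Expansion gives
$$\|P\Omega(H_1-H_2)-rP[R,P_0]\|_F\le C\theta^2\|P_0\|_F .$$
The matrix $[R,P_0]=ARP-PRA$ is symmetric, so $\|P[R,P_0]\|_F^2=\frac12\operatorname{tr}([R,P_0]^2)$. By Lemma 3(ii), its expectation is at least $\|P_0\|_F^2\ge(1-\alpha)p$ when $p_0$ is large. Since $r\ge\theta/2$ and $\Sigma\succeq I/2$, it follows for small $\theta$ that
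$$E\|P\Omega(H_1-H_2)y\|^2\ge c_1p$$
for some $c_1>0$. As in Step 3, this squared norm has variance $O(p)$. Recall also that $\|\hat\mu_s-H_sy\|=O_p(1)$.

Hence, with probability at least $1/2$, the conditional variance (A.10) is at least $c_2p$ and the conditional mean is at most $C\sqrt p$ in absolute value. On that event, each of $L_1-L_2\ge\sqrt p$ and $L_2-L_1\ge\sqrt p$ has conditional probability bounded away from zero. Every rule therefore has excess loss at least $\sqrt p\ge(\kappa+\sqrt p)/(1+C_1)$ with probability at least some $c_3>0$. By (A.8), for small $c$ the event in (9) has probability at least $c_3/2$.

*Step 6: embedding in model (1).* Let $\operatorname{diag}(\Delta)$ be the diagonal part of $\Delta=[R,D]$, and put
$$W^\pm=\theta U\pm\tau\{\Delta-\operatorname{diag}(\Delta)(I-U)\}.$$
This matrix has zero diagonal, $W^\pm\mathbf 1=\theta\mathbf 1$ and $\|W^\pm\|_{rc}\le1/4$. Moreover,
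$$\|(I-W^\pm)-(B_0\mp\tau[R,D'])\|_F\le\tau(4+2\|\operatorname{diag}\Delta\|_F).$$
Since $\Delta_{ii}=2(RD)_{ii}$, we have $E\|\operatorname{diag}\Delta\|_F^2\le16\|D\|_F^2/(n-1)\le32$.

Consider centered normal laws whose covariance eigenvalues are bounded away from zero and infinity. By Pinsker's inequality, their total variation distance is at most a constant times the Frobenius distance of the covariances. So replacing $u$ by $(I-W^\pm)^{-1}\epsilon$, with $\epsilon\sim N(0,I)$, changes all probabilities by at most $C\tau\le0.1$ in Case A. It changes nothing in Case B.

For a large number $z$, put
$$a_i=\frac{\{(I-W^\pm)v\}_i}{z+(Uv)_i},\qquad\rho W=W^\pm+\operatorname{diag}(a_1,\dots,a_n)U,\qquad X\beta=z(1-\theta)\mathbf 1 .$$
Then $W$ has zero diagonal and $(I-\rho W)(z\mathbf 1+v)=X\beta$, so $\mu=z\mathbf 1+v$.

Let $z\to\infty$ with $n$ fixed. Then $a\to0$ for every $v$. Thus $\|\rho W\|_{rc}\le1/2$ with probability tending to one, and the total variation cost of replacing $W^\pm$ by $\rho W$ in the noise tends to zero. By (A.7), $\|v\|^2\le n$ except with probability $O(1/n)$. Since $AB_s(\cdot)\mathbf 1=0$ and $H_s(\cdot)\mathbf 1=\mathbf 1$, adding $z\mathbf 1$ to both $y$ and the mean changes neither the MLEs nor the losses.

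None of these approximation errors depends on the rule. So every rule based on $(\Pi,y)$ incurs the event in (9) with probability bounded away from zero, under a mixture of models of the stated kind.

Suppose that each cycle admitted a rule violating (9) under all such models. Combining these finitely many rules would contradict the mixture bound for small $c$. Hence some cycle has the asserted property. ∎

### A.6 Proof of Theorem 3

We use the notation of A.3, and put $b(w)=\sum_sw_sb_s$ and $H(w)=\sum_sw_sH_s$. Lemma 1 gives $\|H(w)u\|^2\le C(p+m)$, so $\|b(w)\|^2\le C\{L(w)+p+m\}$.

Let $M$ be any of $I$, $H_s$ and $(T_s+T_s^T)/\|Q\|$, omitting the last if $Q=0$. We claim that, uniformly in $w$ and $s$,
$$|b(w)^TMu|\le C\{\sqrt\gamma\|b(w)\|+\gamma\}. \tag{A.11}$$
First, Assumption 4 and Lemma 1 give
$$|b(w)^TMu|\le\max_t\|B_tb_t\|\,\|F_tB_t^{-T}Mu\|\le C\sqrt{nm}.$$
Second, cover each $\mathcal I_t$ by a bounded number of intervals of radius $1/(2K^2)$ with centers $r_0\in\mathcal I_t$. On each of them,
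$$B_t(r)^{-1}=\sum_{j\ge0}(r-r_0)^j\{B_t(r_0)^{-1}W_t\}^jB_t(r_0)^{-1},$$
and term $j$ has norm at most $K2^{-j}$. Apply the first $C\log n$ coefficient matrices to $V_t$, and take the span over all centers and all $t$. This gives a nonrandom space of dimension at most $CS\log n$ that is within distance $n^{-1/2}$ of every $b(w)$. Let $F$ be the projection onto it. Lemma 1 and $\|u\|\le C\sqrt n$ give
$$|b(w)^TMu|\le\|b(w)\|\|FMu\|+n^{-1/2}\|Mu\|\le C\sqrt{S\log n+m}\,\|b(w)\|+C .$$
The two bounds prove (A.11).

As in (A.4), it follows that
$$\|y-\hat\mu(w)\|^2+2\sum_sw_s\pi_s=Z+L(w)+\zeta(w),\qquad|\zeta(w)|\le C\big[\sqrt{\gamma\{L(w)+p\}}+\gamma\big].$$
In particular, $L(\tilde w)\le C(\Lambda+\gamma)$. Lemma 1 gives $|u^TH_t^T(T_s+T_s^T)u|\le C\|Q\|(p+m)$ for all $s,t$. Together with (A.11), this yields
$$|\{\hat\mu(\tilde w)-\mu\}^T(T_s+T_s^T)u|\le C\|Q\|(\Lambda+\gamma).$$
The other bounds in Steps 2 and 3 of A.3 are unchanged. Hence
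$$\max_s|\hat\pi_s-\pi_s|\le C\big[\min\{\kappa_m\Lambda/p,\ \nu^2p^2/\kappa_m\}+\gamma\big],$$
and the argument of Step 4 of A.3 proves (11).

For case (i), (A.11) gives $L(w)\ge\|H(w)u\|^2-C\gamma$. Lemma 1, applied to $H_s^TH_t$, gives
$$\|H(w)u\|^2\ge c\|H(w)\|_F^2-C(\sqrt{pm}+m).$$
The matrix $H(w)$ has trace $p$ and rank at most $Sp$, so $\|H(w)\|_F^2\ge p/S$. Since $S$ is bounded and $\gamma=O(\log n)=o(p)$, we obtain $p/\tilde L=O_p(1)$. Optimality follows from (11). Case (ii) follows as in Corollary 1(ii), because $\Lambda=O_p(\tilde L)$.

For the converse, pass to a subsequence on which $\kappa/p$ is bounded away from zero. By (5), Theorem 2 applies. Given weights $\check w$, let $\check s$ be a candidate with weight at least $1/2$. If this candidate is given weight $1/2+x$, the loss is
$$L(\tfrac12,\tfrac12)+x(L_{\check s}-L_{3-\check s})+x^2\|\hat\mu_1-\hat\mu_2\|^2 .$$
On the event in (9), the linear coefficient $\ell$ lies in $[c\kappa,p/c]$, and the quadratic coefficient is at most $4p/c$. The chosen weights have $x\ge0$. The feasible value $x=-c\ell/(8p)$ has a loss that is smaller by at least $c\ell^2/(16p)$. Hence $L(\check w)/\tilde L\ge1+c^4(\kappa/p)^2/16$ with probability at least $c$. These models satisfy Assumption 4, since $A\mathbf 1=AW_s\mathbf 1=0$. ∎

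### A.7 Proofs of Propositions 1 and 2

*Proposition 1.* For (a), the projection onto the dummies has rank $g$ and $rc$-norm one. Use it as $D$ in (4).

For (b), let $G$ contain the $k=p-g$ Gaussian columns, with projection $P_G$. Then $\|P_0-\{P_G-(k/n)I\}\|_*\le2g$. For a unit vector $a$, $Ga\sim N(0,\sum_ja_j^2\Sigma_j)$. The Hanson–Wright inequality on a $1/4$-net of at most $9^k$ unit vectors therefore gives, for fixed symmetric $M$,
$$\big\|G^TMG-\operatorname{diag}\{\operatorname{tr}(\Sigma_jM)\}_{j\le k}\big\|/n=O_p(\|M\|\sqrt{k/n}). \tag{A.12}$$
Taking $M=I$ shows that $\|P_G-GG^T/n\|_*=O_p(p\sqrt{p/n})$. Bernstein's inequality and a union bound show that the largest absolute entry of $GG^T-\sum_j\Sigma_j$ is $O_p(\sqrt{p\log n}+\log n)$.

Now insert $Q=n^{-1}\sum_j(\Sigma_j-I)$ in (3). It satisfies $p\|Q\|+\|Q\|_F\le C(p^2/n+\sqrt p)$, and the stated bound follows.

If every $\Sigma_j=I$, then for a unit vector $x$, $x^TP_Gx$ is distributed as $\chi_k^2/(\chi_k^2+\chi_{n-k}^2)$ with independent chi-squares. By their tail bounds, it is within $C(\sqrt{p\log n}+\log n)/n$ of $k/n$ with probability $1-O(n^{-3})$. Apply this to all $e_i$ and $(e_i\pm e_j)/\sqrt2$, and take $Q=0$. ∎

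*Proposition 2.* Rescale so that $\Omega=I+\frac45W$. Since $p=o(n)$, we have $q_{1s}/n\to2/5$ and $q_{2s}/n\to1$ in probability. By Lemma 2, $\hat\rho_s\to2/5$.

Write $B_s=B_s(2/5)$, and let $\phi(M)$ be the average of the diagonal entries of $M$ at even indices. The traces of $H_s(r)\Omega H_s(r)^T$ and $H_s(r)\Omega$ are $O(p)$-Lipschitz in $r$. Lemma 1 and (A.12) therefore give
$$L_s/p=\phi(B_s\Omega B_s^T)\,\phi(B_s^{-T}B_s^{-1})+o_p(1),\qquad u^T\hat\mu_s/p=\phi(B_s\Omega B_s^{-1})+o_p(1).$$
Using $B_s^{-1}=\sum_j(2/5)^jW_s^j$, we find the following limits.

| | $\phi(B_s^{-T}B_s^{-1})$ | $\phi(B_s\Omega B_s^T)$ | $\phi(B_s\Omega B_s^{-1})$ |
|---|---|---|---|
| $s=1$ | $25/21$ | $13/25$ | $17/25$ |
| $s=2$ | $25/21$ | $29/25$ | $33/25$ |

Thus $L_1/p\to13/21$ and $L_2/p\to29/21$, while
$$\frac{\|y-\hat\mu_2\|^2-\|y-\hat\mu_1\|^2}{p}\to\frac{16}{21}-\frac{32}{25}<0 .$$

The matrices $\widehat\Omega$ and $B_s(\hat\rho_s)$ are circulant, so they commute. Hence $\operatorname{tr}\{H_s(\hat\rho_s)\widehat\Omega\}=\operatorname{tr}(P\widehat\Omega)$ for both candidates.

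With probability tending to one, $\hat\rho_s$ solves the first order condition
$$q_{1s}-rq_{2s}=\frac{r^{n-1}}{1-r^n}\|AB_s(r)y\|^2 .$$
Implicit differentiation gives $\|\partial\hat\rho_s/\partial y\|=O_p(n^{-1/2})$, so the last term of $\widehat C_s$ is $O_p(1)$. Therefore $\widehat C_2<\widehat C_1$ with probability tending to one.

Finally, $\kappa/p\to0$ in probability by Proposition 1(b). Corollary 1(i) then shows that (7) selects $W_1$ with probability tending to one. ∎
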